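# On the Critical Cooling Speed of Softmax Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization makes softmax policy gradient converge linearly, but to a biased policy. Mei et al. (2020) proposed removing the bias by lowering the temperature while rescaling the logits. They conjectured that this can beat the $1/t$ rate in bandits, and left general MDPs open. We determine how fast this update can be cooled. First, in every tabular MDP the inverse temperature may grow in proportion to the sum of the step sizes, on a schedule that ignores the rewards and transitions. A constant step size then gives linear convergence to the *unregularized* optimum, and growing step sizes give doubly exponential convergence. No constant depends on the trajectory. Second, these rates extend to estimated gradients and to all realizable log-linear policies, where unregularized policy gradient can fail. Finally, with $A$ actions and discount factor $\gamma$, the largest safe cooling speed in the tabular case is $A^{-1/(1-\gamma)}$ up to polynomial factors. Faster cooling can converge to a suboptimal policy.

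## 1 Introduction

The theory of softmax policy gradient offers a choice between speed and accuracy. Without regularization, the method reaches an optimal policy (Agarwal et al., 2021), but with a constant step size its rate is $\Theta(1/t)$. With entropy regularization the rate is linear, but the limit is biased. Both rates are due to Mei et al. (2020). Both involve the smallest probability that certain actions receive along the trajectory, and Li et al. (2023) showed that the unregularized method can need time doubly exponential in the horizon.

To get speed and accuracy together, Mei et al. (2020, Section 4.2.3) lower the temperature and rescale the logits at every step. Their analysis covers only bandits, and it gives no rate because the smallest action probability tends to zero. Later work took other routes. Lu et al. (2024) lower the temperature in stages and need $\tilde O(1/\varepsilon)$ iterations under additional assumptions. Normalized or adaptive steps give linear rates with trajectory-dependent constants (Mei et al., 2021; Liu et al., 2024; Lu et al., 2024). Explicit rates are known after changing the parametrization (Labbi et al., 2026) or preconditioning the gradient (Cen et al., 2022). In particular, mirror descent with vanishing entropy converges linearly, and locally superlinearly (Li et al., 2024). Beyond the tabular case, Chen et al. (2026) prove linear convergence at a fixed temperature, while the unregularized method needs conditions on the feature geometry (Lin et al., 2025).

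Three questions remain. *(i)* Can decaying entropy give a linear rate to the true optimum, with explicit constants? *(ii)* Does such a guarantee survive function approximation and sampling? *(iii)* How fast may the temperature be lowered?

*First*, we prove that the update of Mei et al. converges in every MDP when $1/\tau_t$ grows by $\kappa\eta_t$ per step. Here $\eta_t$ is the step size and $\kappa$ lies below an explicit threshold. The error decays as $\exp(-c\Delta/\tau_t)$, where $\Delta$ is the action gap and $c\to1$ as $\kappa\to0$. The limiting exponent is that of the exact regularized optimum (Müller and Çaycı, 2024). We know of no earlier linear rate to the unregularized optimum for softmax policy gradient with bounded step sizes and no preconditioning.

*Second*, we extend the result to log-linear policies under realizability, with no condition on the feature geometry. We also obtain a last-iterate sample complexity of order $\varepsilon^{-2}$, up to logarithms.

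*Third*, we prove that the tabular threshold is tight up to polynomial factors. This is a counterpart of Hajek's (1988) threshold for simulated annealing, except that here the temperature may fall geometrically.

As in interior-point methods (Renegar, 1988), the proof keeps the iterates near a path of regularized optima. The obstacle is that an action of very small probability receives almost no gradient and cannot be kept on the path. Our main observation is that once its probability on the path is below $A^{-1/(1-\gamma)}$, further cooling only lowers it. Errors on such actions therefore disappear without any help from the gradient.

Section 2 fixes notation, Sections 3–5 present the three contributions, and Section 6 concludes. Proofs are in the appendix.

## 2 Notations and Settings

We consider a finite MDP with $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. Put
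$$H=\frac1{1-\gamma},\qquad B=H\log A,\qquad\text{so that } e^{-B}=A^{-H}.$$
For a function $f$ on states, $Pf(s,a)$ is its expectation at the next state, and $P_\pi f(s)=\sum_a\pi(a|s)Pf(s,a)$. The values $V^\pi,Q^\pi,V^*,Q^*$ are unregularized. The gap $\Delta$ is the smallest positive value of $V^*(s)-Q^*(s,a)$. We assume that one exists, since otherwise every policy is optimal. Optimal actions need not be unique.

**Assumption 1 (Sufficient exploration).** The initial distribution $\mu$ satisfies $\mu_{\min}=\min_s\mu(s)>0$.

This holds throughout. The occupancy $D^\pi=\mu^\top(I-\gamma P_\pi)^{-1}$ then has entries in $[\mu_{\min},H]$.

**Softmax policies.** We use $\pi_\theta(a|s)\propto\exp\{\phi(s,a)^\top\theta\}$ with $\|\phi(s,a)\|_2\le1$. The *tabular* case takes the $\phi(s,a)$ to be the standard basis of $\mathbb R^{SA}$.

**Soft values.** Let $\mathrm{ent}(s)$ be the entropy of $\pi(\cdot|s)$, and let $\mathbb H^\pi=(I-\gamma P_\pi)^{-1}\mathrm{ent}$, which lies in $[0,B]$. At temperature $\tau$, put $\tilde V^\pi_\tau=V^\pi+\tau\mathbb H^\pi$ and $\tilde Q^\pi_\tau=r+\gamma P\tilde V^\pi_\tau$. One policy $\pi^*_\tau$ maximizes $\tilde V_\tau^\pi$ at all states. Its values satisfy (Nachum et al., 2017)
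$$\pi^*_\tau(a|s)=\exp\{(\tilde Q^*_\tau(s,a)-\tilde V^*_\tau(s))/\tau\}.\tag{1}$$

**Polynomial factors.** Let $N=\max\{A,H,1/\mu_{\min}\}$, so that $N\ge2$ and $N\ge S$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $X\lesssim Y$ for $X\le N^CY$.

## 3 Policy Gradient with Decaying Entropy

### 3.1 The Update

The following is Update 3 of Mei et al. (2020), written for MDPs. The vector $\widehat\nabla_t$ is the gradient of $\theta\mapsto\tilde V^{\pi_\theta}_{\tau_t}(\mu)$ at $\theta_t$, or an estimate of it.

**Update 1.** $\quad\theta_{t+1}=\dfrac{\tau_t}{\tau_{t+1}}\big(\theta_t+\eta_t\widehat\nabla_t\big)$.

Write $\pi_t=\pi_{\theta_t}$, $\beta_t=1/\tau_t$, $h_t=\eta_t\tau_t$ and $z_t=\tau_t\theta_t$. The update is then $z_{t+1}=z_t+h_t\widehat\nabla_t$.

**Definition 1 (Cooling speed).** Update 1 *cools at speed* $\kappa>0$ if
$$\theta_1=0,\qquad\beta_1=\kappa,\qquad\beta_{t+1}=\beta_t+\kappa\eta_t=(1+\kappa h_t)\beta_t,$$
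and each $\widehat\nabla_t$ is within Euclidean distance $\kappa\tau_t$ of the true gradient.

### 3.2 Convergence Rates

Policies are tabular in this section.

#### 3.2.1 The Case of Two Arms

Mei et al. take $\tau_t=\alpha\Delta/\log t$ for $t\ge2$ and $\eta_t=1/\tau_t$. They conjecture that in some cases the error is $O(t^{-1/\alpha}\log t)$. For two arms we can say exactly when.

**Proposition 1.** Take one state, $\gamma=0$, two actions with $r(1)-r(2)=\Delta$, and exact gradients. Use the schedule above with $\alpha\in(0,1)$. The error is $O(t^{-1/\alpha}\log t)$ if and only if $z_1(1)-z_1(2)\ge\Delta$. From $\theta_1=0$ it is $t^{-x+o(1)}$ for some $x\in(1,1/\alpha)$.

So the update does beat $1/t$, although it never learns the gap exactly. The gradient becomes too weak to correct $z_t$, and the rescaling takes over.

**Remark 1.** The rescaling is essential. Without it, take $\theta_1=0$ and a constant step size with $\eta\tau_t\le1$. The logit difference obeys $x_{t+1}=x_t+2\eta\pi_t(1)\pi_t(2)(\Delta-\tau_tx_t)$. Hence $0\le x_{t+1}\le x_t+2\eta e^{-x_t}$, so $e^{x_t}=O(t)$ and the error is $\Omega(1/t)$.

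#### 3.2.2 General MDPs

In an MDP the ranking of the actions changes as the temperature falls. The danger is that the gradient stops acting on an action that is needed later. For a policy $\pi$, define
$$b(s,a)=\mathbb H^\pi(s)-\gamma P\mathbb H^\pi(s,a)\in[-B,B].$$
Along the path $\pi=\pi^*_{1/\beta}$, equation (5) of the appendix gives
$$\frac{d\log\pi(a|s)}{d\log\beta}=\log\pi(a|s)+b(s,a).\tag{2}$$
Thus a probability below $e^{-B}$ keeps decreasing forever. We need a form of this fact that holds near the path.

For any pair $(\theta,\beta)$, put $\pi=\pi_\theta$, $\tau=1/\beta$, $v=\beta\tilde V^\pi_\tau$ and $q=\beta\tilde Q^\pi_\tau$. On state-action pairs define
$$p=e^{q-v},\qquad u=\log(p/\pi),\qquad g=\pi u,\qquad k=p-\pi-g=\pi(e^u-1-u)\ge0.$$
The Bellman equation says that $\sum_ag(s,a)=0$. So $k(s):=\sum_ak(s,a)$ equals $\sum_ap(s,a)-1$. The gradient of the objective is $\tau\nabla v(\mu)$, where
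$$\nabla v(\mu)=\sum_{s,a}D^\pi(s)g(s,a)\phi(s,a).\tag{3}$$
We follow three sums:
$$\Psi=\sum_{s,a}k,\qquad G=\sum_{s,a}|g|,\qquad\Gamma=\sum_{s,a}k\ell,\quad\text{where }\ell=\log\frac2{\max\{p,\pi\}}.$$
The quantity $\log(1+k(s))$ is the divergence from the soft greedy policy used by Mei et al. (2020, proof of Lemma 15). The residual $\Psi$ detects an action that the policy has lost, whereas the gradient size $G$ does not. If $\Psi\le1$ then $\ell\ge0$.

The next lemmas involve a potential $\mathcal E$ and a number $\Lambda$. In this section $\mathcal E=\Psi$ and $\Lambda=0$. Section 4 makes another choice. We split iteration $t$ into two continuous moves, and a dot denotes $d/d\sigma$.

- The *ascent move* is $(\theta_t+\sigma\eta_t\widehat\nabla_t,\ \beta_t)$ for $0\le\sigma\le1$.
- The *cooling move* is $e^\sigma(\theta_t+\eta_t\widehat\nabla_t,\ \beta_t)$ for $0\le\sigma\le\log(1+\kappa h_t)$.

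The lemmas hold for suitable absolute constants $C_0,C_1$ and some $M=N^{O(1)}$. They assume cooling at speed $\kappa\le1$ with $0<h_t\le N^{-C_0}$. Put $\bar G_t=G_t+\kappa$.

**Lemma 1 (Ascent).** On the ascent move, as long as $\Psi\le N^{-C_0}$,
$$\dot{\mathcal E}\le-h_t\bar G_t^2/M+Mh_t\kappa^2,\qquad G\le2\bar G_t.$$

**Lemma 2 (Cooling).** On the cooling move, as long as $\Psi\le e^{-B-\Lambda}N^{-C_0}$,
$$\dot{\mathcal E}\le-(\Gamma+\mathcal E)/M+MG,\qquad\dot G\le M(1+\Gamma)\ \text{ almost everywhere}.$$

Cooling therefore contracts the potential, up to a term of the order of the gradient. The ascent move pays for that term. Neither lemma involves the smallest action probability.

**Lemma 3 (Tracking).** If $\kappa\le e^{-B-\Lambda}N^{-C_1}$, then for all $t$,
$$\Psi_t\le e^{-B}N^{-C_0},\qquad\Psi_t\lesssim\kappa,\qquad\sum_{j\ge t}\|z_{j+1}-z_j\|_2\lesssim\tau_t.$$

**Theorem 1 (Tabular policies).** There is an absolute constant $C_\star$ with the following property. Let $\kappa_0=A^{-H}N^{-C_\star}$. Suppose Update 1 cools at speed $\kappa<\kappa_0$, with $0<\eta_t\tau_t\le N^{-C_\star}$. Then, in every MDP and for all $t\ge1$:

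(a) every optimal action has $\pi_t(a|s)\ge e^{-2}A^{-H}$;

(b) $\|V^*-V^{\pi_t}\|_\infty\le(B+1)\tau_t$;

(c) if $\tau_t\le\Delta/(2\log(1/\kappa))$, then
$$\|V^*-V^{\pi_t}\|_\infty\le AH^2e^{-c\Delta/\tau_t},\qquad c=\frac{\log(1/\kappa)-\log(1/\kappa_0)}{\log(1/\kappa)+\log(1/\kappa_0)}.$$

The schedule does not use $\Delta$. Substituting two choices of step size gives the rates.

**Corollary 1.** *(i)* Fix any $\eta>0$ and let $\eta_t=\min\{\eta,N^{-C_\star}/\tau_t\}$. The step size equals $\eta$ after a finite warm-up, and the error is $O(e^{-c\kappa\eta\Delta t})$.

*(ii)* Let $\eta_t=N^{-C_\star}/\tau_t$ and $\kappa=\kappa_0/2$. Then $\beta_t=\kappa(1+\kappa N^{-C_\star})^{t-1}$, and the error decays doubly exponentially. For $\varepsilon\in(0,1)$ and any gap, the policy is $\varepsilon$-optimal after $A^HN^{O(1)}\log(2/\varepsilon)$ iterations.

## 4 Log-Linear Policies and Sampled Gradients

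### 4.1 Log-Linear Policies

**Assumption 2 (Realizability).** For all $\theta$ and $\tau>0$, $\tilde Q^{\pi_\theta}_\tau(s,a)$ is a linear function of $\phi(s,a)$ plus a function of $s$.

This holds in linear MDPs. It does not suffice for unregularized policy gradient, as the following variant of the examples of Lin et al. (2025) shows.

**Proposition 2.** Take the bandit with rewards $(1,4/5,0)$ and linearly independent features $(5,1,1)/6$, $(0,0,1)/6$ and $(4,0,1)/6$. From $\theta_1=0$, with any positive step sizes, unregularized policy gradient has $\pi_t(1)\le1/3$ for all $t$.

Decaying entropy removes this failure. The features enter through one condition number, which is always finite.

**Lemma 4.** Under Assumption 2 there is a $\chi<\infty$, depending only on $\phi$, such that $\sum_{s,a}D^\pi(s)|g(s,a)|\le\chi\|\nabla v(\mu)\|_2$ for all $(\theta,\beta)$.

For log-linear policies, enlarge $N$ to $\max\{A,H,1/\mu_{\min},\chi\}$. A gradient step may now harm individual states, so we change the potential. Let $v^*=\beta\tilde V^*_\tau$ and $\delta=v^*-v\ge0$.

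**Lemma 5.** Under Assumption 2, Lemmas 1–3 hold with $\mathcal E=\delta(\mu)$ and $\Lambda=88BH\log N$.

**Theorem 2 (Log-linear policies).** Let Assumption 2 hold. Suppose Update 1 cools at speed $\kappa\le N^{-C_\star BH}$ with $0<\eta_t\tau_t\le N^{-C_\star}$, where $C_\star$ is a large enough absolute constant. Then conclusions (a) and (b) of Theorem 1 hold. Moreover, there are $c,X>0$, depending only on $\kappa$, $N$ and $B$, such that
$$\|V^*-V^{\pi_t}\|_\infty\le AH^2e^{-c\Delta/\tau_t}\qquad\text{whenever }\tau_t\le\Delta/X.$$
One can take $c\to1$ as $\kappa\to0$.

The two step size rules of Corollary 1 again give linear and doubly exponential convergence.

### 4.2 Sampled Gradients

Definition 1 tolerates errors of size $\kappa\tau_t$, which averages of on-policy rollouts can achieve.

**Corollary 2.** Let $\varepsilon,\xi\in(0,1)$, and take $\eta_t=N^{-C_\star}/\tau_t$ in Theorem 1 or 2, with $\kappa$ half its threshold. With mini-batch REINFORCE estimates, the last iterate is $\varepsilon$-optimal with probability at least $1-\xi$ after
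$$N^{O(1)}\kappa^{-3}\varepsilon^{-2}\log\frac2{\varepsilon\xi}$$
rollouts of length $O(H\log(N/(\kappa\varepsilon)))$.

## 5 Can the Temperature Be Lowered Faster?

### 5.1 Lower Bounds

The factor $A^{-H}$ cannot be removed. In the hard instance, the optimal action leads to a state with one good action. Its slightly worse competitors lead to a state where all actions are good. Entropy favors the competitors over an arbitrarily long range of temperatures.

**Theorem 3 (Lower bound).** Fix $S\ge3$, $A\ge2$, $\gamma\in(0,1)$ and $\mu$, and put $\kappa_1=90\mu_{\min}A^{-H}$. Fix any sequences with $\tau_t\to0$ and $0<\eta_t\tau_t\le1$, not necessarily monotone. Run tabular Update 1 with exact gradients from $\theta_1=0$.

(a) There is a $c>0$ such that, for every large $T$, some MDP has
$$\|V^*-V^{\pi_T}\|_\infty\ge c\exp\Big(-\kappa_1\sum_{t<T}\eta_t\tau_t\Big)\ge ce^{-\kappa_1T}.$$

(b) If the sequences cool at a speed $\kappa>e^{\kappa_1}-1$, then in some MDP the probability of the unique optimal action of one state tends to zero.

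### 5.2 The Critical Speed

Fix $S,A,\gamma,\mu$ as in Theorem 3, and let $\eta_t=N^{-C_\star}/\tau_t$. Let $\kappa_{\rm crit}$ be the infimum of the speeds at which exact tabular Update 1 fails to converge to $V^*$ in some MDP. When $\kappa_1\le1$, Theorems 1 and 3 give
$$N^{-C_\star}A^{-H}\le\kappa_{\rm crit}\le180\,\mu_{\min}A^{-H}.$$
By Theorem 3(a), the worst-case linear rate in Corollary 1(ii) is also optimal among these schedules, up to a polynomial factor in the exponent.

## 6 Conclusions and Future Work

Decaying entropy with logit rescaling removes the bias of entropy regularization and keeps a linear rate. The trajectory-dependent probabilities of earlier analyses are replaced by $A^{-1/(1-\gamma)}$, which also limits the cooling speed.

Several questions remain. We have not optimized the polynomial factors, and the log-linear threshold is not known to be tight. The lower bound concerns schedules fixed in advance, so adaptive cooling may do better. Approximate realizability and nonlinear parametrizations are also open.

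## Appendix A: Proofs

Section A.1 collects the basic estimates, and Sections A.2–A.4 follow Sections 3–5. We treat the two potentials together, so the proofs of Lemmas 1–3 also prove Lemma 5. Write $D=D^\pi$ and $D^*=D^{\pi^*_\tau}$. A quantity is *small* if it is at most $N^{-C_0}$. The constant $C_0\ge8$ is chosen after the constants in the error terms, which do not depend on it.

### A.1 Preliminaries

**Lemma 6.** Suppose $\Psi\le1$.

(a) If $|u|\le1$, then $k\le|g|$ and $g^2\le3k$. If $|u|\ge1$, then $\max\{p,\pi\}\le4k$ and $|g|\le3k$. If $u\ge0$, then $gu\le2k$. In particular, $G\lesssim\sqrt\Psi$.

(b) We have $k(s)/2\le\delta(s)\le H\Psi$, $\ \gamma P_\pi\delta\le\delta$, and $\delta(\mu)\le\sum_sD^*(s)k(s)$. In particular, $\Psi\lesssim\mathcal E\lesssim\Psi$ for both potentials.

(c) We have $p-\pi^*_\tau\le p\,\delta(s)$, $\ \sum_a(\pi^*_\tau-p)^+\le2\delta(s)$, and $\|D^*-D\|_1\lesssim\Psi+G$.

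*Proof.* (a) Let $\varphi(u)=e^u-1-u$. The ratio $\varphi(u)/u^2$ is increasing, with values $1/e$, $1/2$ and $e-2$ at $-1$, $0$ and $1$. The ratios $\varphi(u)/|u|$ and $\varphi(u)/\max\{1,e^u\}$ increase with $|u|$ on each half-line. Evaluating at $0$ and $\pm1$ gives the claims.

(b) By (1),
$$\pi^*_\tau=p\,e^{\gamma P\delta-\delta(s)},\qquad\text{so}\qquad\delta(s)=\log\sum_a\pi e^{u+\gamma P\delta}.\tag{4}$$
Since $\delta\ge0$, we get $\delta(s)\ge\log(1+k(s))\ge k(s)/2$. Jensen's inequality under $\pi$ gives $\delta\ge\gamma P_\pi\delta$. Next, $1+k(s)=\sum_a\pi^*_\tau e^{\delta(s)-\gamma P\delta}$. Jensen's inequality under $\pi^*_\tau$ therefore gives $\delta(s)\le k(s)+\gamma P_{\pi^*_\tau}\delta(s)$. Iterating this gives both upper bounds.

(c) The first bound follows from (4). Since $1\le\sum_ap\le2$,
$$\sum_a(\pi^*_\tau-p)^+\le\sum_a(p-\pi^*_\tau)^+\le2\delta(s).$$
As $p-\pi=k+g$, we obtain $\|\pi^*_\tau(\cdot|s)-\pi(\cdot|s)\|_1\lesssim\Psi+G$. The resolvent identity bounds $\|D^*-D\|_1$ by $H^2$ times the largest of these distances. ∎

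Consider a smooth curve of positive policies and inverse temperatures with $\dot\beta=\nu\beta$, where $\nu\in\{0,1\}$. Define
$$\iota(s)=\sum_ag\,\frac{d\log\pi}{d\sigma},\qquad U(s)=\sum_a(p-\pi)(\log p+b).$$
Let $w\equiv1$ if $\mathcal E=\Psi$, and $w=D^*$ if $\mathcal E=\delta(\mu)$. In both cases $1/N\le w\le N$.

**Lemma 7.** Along the curve,
$$\frac{d\log p}{d\sigma}=\nu(\log p+b)+\rho,\qquad\text{where }|\rho|\le2H\|\iota\|_\infty\ \text{ and }\ \sum_a\pi\rho=-\iota(s).\tag{5}$$
If $\Psi$ is small, then
$$\dot{\mathcal E}\le\sum_sw(s)\big[\nu U(s)+\nu\Lambda k(s)-\iota(s)\big]+N^C(\Psi+G)\|\iota\|_\infty.\tag{6}$$

*Proof.* Differentiate $v=\sum_a\pi(q-\log\pi)$ and $q=\beta r+\gamma Pv$. With $R=(I-\gamma P_\pi)^{-1}$, this gives
$$\dot v=\nu\beta V^\pi+R\iota.\tag{7}$$
The case $\nu=0$ proves (3). From $v=\beta V^\pi+\mathbb H^\pi$ we get $\beta(Q^\pi-V^\pi)=\log p+b$. So (5) holds with $\rho=\gamma PR\iota-R\iota$. Advantages have mean zero under $\pi$, so also $U(s)=\sum_ap(\log p+b)$.

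*The case $\mathcal E=\Psi$.* Since $\Psi=\sum_{s,a}p-S$, equation (5) gives
$$\dot\Psi=\sum_s[\nu U(s)-\iota(s)]+\sum_{s,a}(k+g)\rho.$$
This implies (6).

*The case $\mathcal E=\delta(\mu)$.* The policy $\pi^*_\tau$ is smooth in $\beta$, by the implicit function theorem applied to the soft Bellman equation. It has $u=0$, so (7) gives $\dot v^*=\nu\beta V^{\pi^*_\tau}$. The performance difference identity states that $V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{s,a}D^{\pi'}\pi'(Q^\pi-V^\pi)$. Hence
$$\dot{\mathcal E}=\nu\sum_sD^*(s)\Big[U(s)+\sum_a(\pi^*_\tau-p)(\log p+b)\Big]-\sum_sD(s)\iota(s).$$
Split the inner sum by the sign of $\pi^*_\tau-p$. Use Lemma 6(c) and $p\log^+(1/p)\le p\log A+1/A$. The inner sum is then at most
$$2(B+1)\delta(s)+\delta(s)\sum_ap\big(\log^+(1/p)+B\big)\le(6B+3)\delta(s)\le11B\delta(s).$$
For small $\Psi$, Lemma 6 gives $D^*\le2D$. Also $\gamma P_\pi\delta\le\delta$ and $\|\delta\|_\infty\le N\delta(\mu)$. Therefore
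$$\sum_sD^*\delta\le2\sum_{j\ge0}\mu^\top(\gamma P_\pi)^j\delta\le2\delta(\mu)\sum_{j\ge0}\min\{1,N\gamma^j\}\le8H\log N\sum_sD^*(s)k(s).$$
This accounts for the term with $\Lambda$. Replacing $D$ by $D^*$ in $\sum_sD\iota$ costs at most the last term of (6). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** Let $y_t=z_t(1)-z_t(2)$. For $t\ge2$ the error is $\Delta\pi_t(2)=\Delta/(1+t^{y_t/(\alpha\Delta)})$. The update gives
$$\Delta-y_{t+1}=\big(1-2\pi_t(1)\pi_t(2)\big)(\Delta-y_t),$$
with each factor in $[1/2,1)$. If $y_1\ge\Delta$, then $y_t\ge\Delta$ for all $t$, and the error is at most $\Delta t^{-1/\alpha}$.

If $y_1<\Delta$, then $y_t$ increases to some $y_\infty\le\Delta$. Suppose $y_\infty=\Delta$. Since $\alpha<1$, the sequence $\pi_t(2)$ is summable. The product of the factors is then positive, a contradiction. So $y_\infty<\Delta$ and the conjectured bound fails.

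The product is thus positive, which means that $\sum_t\pi_t(1)\pi_t(2)<\infty$. If $y_1=0$, then $\pi_t(1)\ge1/2$ and $\pi_t(2)\ge t^{-x}/2$, where $x=y_\infty/(\alpha\Delta)$. Summability forces $x>1$. ∎

**Proof of Lemma 1.** Write $h=h_t$ and $\bar G=\bar G_t$. On this move $\nu=0$, the weights $w$ are constant, and
$$\dot\theta=h(\nabla v_t(\mu)+e),\qquad\|e\|_2\le\kappa.$$
By (3), $\|\dot\theta\|_2\lesssim h\bar G$. We have $|d\log\pi/d\sigma|\le2\|\dot\theta\|_2$ and $\iota(s)=\sum_ag\,\phi^\top\dot\theta$. Also,
$$\dot g=g\,\frac{d\log\pi}{d\sigma}+\pi\Big(\frac{d\log p}{d\sigma}-\frac{d\log\pi}{d\sigma}\Big).\tag{8}$$
As $\Psi$ is small, $G\le1$. So (5) and (8) give $\|g-g_t\|_1\lesssim h\bar G$. Since $h$ is small, $G\le2\bar G$, and therefore $\|\iota\|_\infty\lesssim h\bar G^2$.

We now simplify $\sum_sw\iota$. Replacing $g$ by $g_t$ changes it by $\lesssim h^2\bar G^2$. Dropping $e$ changes it by $\lesssim h\kappa\bar G$. In the log-linear case, replacing $D^*$ by $D^{\pi_t}$ changes it by $\lesssim\sqrt{\Psi_t}\,h\bar G^2$.

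In the tabular case what remains is $h\sum_{s,a}D^{\pi_t}g_t^2\ge hG_t^2/N^3$. In the log-linear case it is $h\|\nabla v_t(\mu)\|_2^2\ge hG_t^2/N^4$, by Lemma 4. So (6) gives
$$\dot{\mathcal E}\le-hN^{-4}G_t^2+N^Ch\big(N^{-C_0/2}\bar G^2+\kappa\bar G\big).$$
To finish, use $G_t^2\ge\bar G^2/2-\kappa^2$, take $C_0$ large, and apply Young's inequality to $\kappa\bar G$. ∎

**Proof of Lemma 2.** Here $\nu=1$ and $d\log\pi/d\sigma=\log\pi+\mathrm{ent}(s)$. Thus $\iota(s)=\sum_ag\log\pi$.

*The size of $\iota$.* If $u\le-1$, Lemma 6(a) gives $|g|\log(1/\pi)\le3k\ell$. If $u>-1$, then $|u|\le1+\log(1/\pi)$, because $p\le2$. Since $xe^{-x/2}\sqrt{1+x}\le2$ for $x\ge0$, this gives $|g|\log(1/\pi)\le2\sqrt{|g|}$. Hence
$$\|\iota\|_\infty\lesssim\Gamma+\sqrt G.\tag{9}$$

*The main term.* Using $p-\pi=k+g$,
$$U(s)-\iota(s)=\sum_a\big[k\log p+gu+(k+g)b\big].$$
If $u\ge0$, then $k\log p+gu\le k(\log p+2)$. If $u<0$, then
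$$k\log p+gu=k\log\pi+(p-\pi)u\le k\log\pi+|g|.$$
With $K=B+\Lambda+3$, we obtain
$$U(s)+\Lambda k(s)-\iota(s)\le\sum_a\big[k(K-\ell)+(B+1)|g|\big].$$
The hypothesis implies $\Psi\le e^{-K-2}$. If $|u|\ge1$, then $\max\{p,\pi\}\le4\Psi$, so $\ell\ge K+1$. If $|u|<1$, then $k\le|g|$. In either case,
$$k(K-\ell)\le-\frac{k(\ell+1)}{K+2}+(K+1)|g|.$$
Since $K\lesssim1$, inserting these bounds and (9) into (6) gives
$$\dot{\mathcal E}\le-\frac{\Gamma+\Psi}{N(K+2)}+N^CG+N^C(\Psi+G)(\Gamma+\sqrt G).$$
Now $\Psi$ is small and $G\lesssim\sqrt\Psi$. So the last term is at most $G$ plus half the magnitude of the first. As $\mathcal E\lesssim\Psi$, the first claim follows.

*The growth of $G$.* By (5) and (8),
$$\dot g=g(\log\pi+\mathrm{ent}+1)+\pi(b+\rho-\mathrm{ent}).$$
Since $\log\pi\le0$, almost everywhere we have
$$\frac{d|g|}{d\sigma}\le(1+\log A)|g|+\pi\big(2B+2H\|\iota\|_\infty\big).$$
Summing and using (9) proves the second claim. ∎

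**Proof of Lemma 3.** At $\theta_1=0$ we have $b=\log A$, so $u=\kappa(Q^\pi-V^\pi)$ and $\Psi_1\le SH^2\kappa^2$. Enlarge $M$ so that $M\ge2$, $\mathcal E_1\le M\kappa$, and $\Psi\le M\mathcal E$ whenever $\Psi\le1$. Choose $C_1$ so that
$$40M^5\kappa\le e^{-B-\Lambda}N^{-C_0}.\tag{10}$$
We prove by induction that $\mathcal E_t\le10M^4\kappa$.

Follow the two moves of iteration $t$ for as long as $\Psi$ is at most the right side of (10). Write $h=h_t$, $\bar G=\bar G_t$ and $\epsilon=\log(1+\kappa h)\in[\kappa h/2,\kappa h]$. By Lemma 1, $\mathcal E\le\mathcal E_t+Mh\kappa^2$ during the ascent move. The cooling move starts with
$$\mathcal E(0)\le\mathcal E_t-h\bar G^2/M+Mh\kappa^2.$$

Fix $\sigma\le\epsilon$ on the cooling move, and let $I=\int_0^\sigma\Gamma$. By Lemmas 1 and 2, $G\le2\bar G+M(\sigma+I)$ on $[0,\sigma]$. Integrate Lemma 2 with the factor $e^{\sigma/M}\in[1,2]$:
$$e^{\sigma/M}\mathcal E(\sigma)-\mathcal E(0)\le-\frac IM+2M\sigma(2\bar G+M\sigma+MI)\le4M\sigma\bar G+2M^2\sigma^2.$$
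The last step uses $2M^3\sigma\le1$, which follows from (10). Young's inequality and $\sigma\le\kappa h$ give $4M\sigma\bar G\le h\bar G^2/(2M)+8M^3\kappa\epsilon$. Each of $2M^2\sigma^2$ and $Mh\kappa^2$ is at most $M^3\kappa\epsilon$. Therefore
$$e^{\sigma/M}\mathcal E(\sigma)+\frac{h\bar G^2}{2M}\le\mathcal E_t+10M^3\kappa\epsilon.\tag{11}$$

It follows that $\mathcal E\le20M^4\kappa$ on both moves. So $\Psi$ is at most half the right side of (10), and by continuity the estimates hold to the end of the iteration. At $\sigma=\epsilon$, (11) gives
$$\mathcal E_{t+1}\le10M^4\kappa\,(1+\epsilon/M)e^{-\epsilon/M}\le10M^4\kappa.$$
This completes the induction and proves both bounds on $\Psi_t$.

Finally, $\bar G_j\ge\kappa$ and (11) give
$$\|z_{j+1}-z_j\|_2\lesssim\tau_jh_j\bar G_j\le\frac{\tau_jh_j\bar G_j^2}\kappa\le\frac{2M}\kappa\tau_j(\mathcal E_j-\mathcal E_{j+1})+20M^4\tau_j\kappa h_j.$$
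As $\tau_j$ decreases, summation by parts bounds the partial sums of $\sum_{j\ge t}\tau_j(\mathcal E_j-\mathcal E_{j+1})$ by $\tau_t\mathcal E_t$. Also $\tau_j\kappa h_j\le2(\tau_j-\tau_{j+1})$, so
$$\sum_{j\ge t}\tau_j\kappa h_j\le2\tau_t.\tag{12}$$
The last claim follows. ∎

**Proof of Theorem 1.** Lemmas 3 and 6 give $\|\delta\|_\infty\le1$ and $4\Psi_t<e^{-B-1}$. Since $\beta V^*\le v^*\le\beta V^*+B$, both $v-\beta V^*$ and $q-\beta Q^*$ lie in $[-1,B]$. Part (b) follows from $\beta V^\pi\ge v-B$. We also get
$$|\log p+\beta(V^*-Q^*)|\le B+1.\tag{13}$$
An optimal action therefore has $p\ge e^{-B-1}>4\Psi_t$. Lemma 6(a) forces $|u|<1$, which proves (a).

For (c), let $L=\log(1/\kappa)$ and $L_0=\log(1/\kappa_0)=B+C_\star\log N$. Let $t_0$ be the first time at which
$$\beta_t\Delta\ge X:=L+B+1+\log(AH).$$
Then $t_0>1$, and $\beta_{t_0}\Delta\le(1+\kappa)X\le L+L_0\le2L$. So it suffices to treat $t\ge t_0$. For such $t$ we have $(\beta_{t+1}-\beta_t)\Delta\ge\kappa h_t$. By (13), every suboptimal action satisfies
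$$g_t\le p_t\le\frac\kappa{AH}\exp\Big(-\sum_{j=t_0}^{t-1}\kappa h_j\Big).\tag{14}$$
By Lemma 6(a), it also satisfies $\pi_{t_0}\le\max\{ep_{t_0},4\Psi_{t_0}\}\lesssim\kappa$.

Fix a suboptimal pair $(s,a)$. Let $y_t$ be the mean of $z_t(s,\cdot)$ over the optimal actions, minus $z_t(s,a)$. By (a),
$$y_{t_0}\ge\tau_{t_0}(L-B-C\log N).$$

We bound the later decrease of $y_t$. The exact gradient adds $\tau_th_tD(s)g_t(s,\cdot)$ to $z_t(s,\cdot)$, and these increments sum to zero over the actions. Use (14) and $x\le2(1-e^{-x})$ on $[0,1]$. From $t_0$ onward, the increments raise each suboptimal coordinate by at most $2\tau_{t_0}/A$ in total. They therefore lower $y_t$ by at most $2\tau_{t_0}$. By (12), the gradient errors change $y_t$ by at most $4\tau_{t_0}$.

For large $C_\star$ we conclude that $y_t\ge\tau_{t_0}(L-L_0)\ge c\Delta$. Hence $\pi_t(a|s)\le e^{-\beta_ty_t}\le e^{-c\Delta/\tau_t}$. Finally,
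$$V^*-V^\pi=(I-\gamma P_\pi)^{-1}\sum_a\pi(V^*-Q^*)\le AH^2\max_{(s,a)\text{ suboptimal}}\pi(a|s),\tag{15}$$
which gives (c). ∎

### A.3 Proofs for Section 4

**Proof of Proposition 2.** Let $l_i=(\phi(i)-\phi(2))^\top\theta$, and write $\pi_i$ for the probability of action $i$. We show that $l_1\le l_3\le0$ is preserved.

The gradient is $x(\phi(1)-\phi(2))-y(\phi(3)-\phi(2))$, where $x=\pi_1(\pi_3+\pi_2/5)$ and $y=\pi_3(\pi_1+4\pi_2/5)$. When $\pi_1\le\pi_3\le\pi_2$,
$$\frac xy\le\frac{\pi_1+\pi_2/5}{\pi_1+4\pi_2/5}\le\frac23.$$
A step changes $l_3$ by $\eta(20x-16y)/36\le0$ and changes $l_1-l_3$ by $\eta(6x-4y)/36\le0$. So action 1 always has the smallest probability. ∎

**Proof of Lemma 4.** We use the following bound of Stewart (1989), which goes back to Dikin. If $X$ has full column rank, then $\|(X^\top WX)^{-1}X^\top W\|$ is bounded over all positive diagonal matrices $W$.

Let $X$ have rows $\phi(s,a)-\phi(s,a')$ for $a<a'$, written in an orthonormal basis of their span. (If the span is trivial, then $g=0$.) Let $W$ have the entries $D(s)\pi(a|s)\pi(a'|s)$. By Assumption 2, the differences $u(s,a)-u(s,a')$ form a vector $Xy$. We have
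$$g(s,a)=\sum_{a'}\pi(a|s)\pi(a'|s)\big(u(s,a)-u(s,a')\big).$$
Hence $\sum D|g|\le2\|WXy\|_1$ and $\nabla v(\mu)=X^\top WXy$. The claim follows from $WXy=WX(X^\top WX)^{-1}\nabla v(\mu)$. ∎

**Proof of Theorem 2.** For large $C_\star$, the hypothesis implies $\kappa\le e^{-B-\Lambda}N^{-C_1}$. The proofs of (a), (b) and (13) apply unchanged.

Fix $y\ge1$, and let $L=\log(1/\kappa)$ and $X=L+B+1+2y$. Let $t_0$ be the first time with $\beta_t\Delta\ge X$, so that $\beta_{t_0}\Delta\le(1+\kappa)X$. By (13), a suboptimal pair $(s,a)$ has $p\le\kappa e^{-2y}$ at time $t_0$. If $u\ge-y$, then $\pi\le\kappa e^{-y}$. If $u<-y$, then $\pi\le3k/y$ by Lemma 6(a). In both cases $\pi_{t_0}(a|s)\lesssim\kappa/y$.

Let $a'$ be a most likely action at $s$ at time $t_0$. By the last bound of Lemma 3, there is an $M'=N^{O(1)}$ such that
$$(\phi(s,a')-\phi(s,a))^\top z_t\ge\tau_{t_0}(L+\log y-M')\qquad\text{for all }t\ge t_0.$$
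Take $y=1$ if $L>M'$, and $y=e^{M'}$ otherwise. The right side is then positive, and (15) proves the theorem with
$$c=\frac{L+\log y-M'}{(1+\kappa)(L+B+1+2y)}.$$
This tends to $1$ as $\kappa\to0$. ∎

**Proof of Corollary 2.** For a rollout from $\mu$ under $\pi_\theta$, an unbiased gradient estimate is
$$\sum_{j\ge0}\gamma^j\Big[\big(r(s_j,a_j)+\tau\,\mathrm{ent}(s_j)\big)\sum_{i\le j}\nabla\log\pi_\theta(a_i|s_i)+\tau\nabla\mathrm{ent}(s_j)\Big].$$
We have $\|\nabla\log\pi_\theta\|_2\le2$ and $\|\nabla\mathrm{ent}\|_2\le2\log A$. So term $j$ has norm $\lesssim(1+\tau)(j+1)\gamma^j$. Truncating after $O(H\log(N(1+\beta)/\kappa))$ steps leaves a bias of at most $\kappa\tau/2$.

Stop at the first $T$ with $\beta_T\ge(B+1)/\varepsilon$. Since $\log(1/\kappa)\lesssim1$, we have $T\lesssim\kappa^{-1}\log(2/\varepsilon)$.

The mean of $n$ independent centered vectors of norm at most $m$ has norm above $x$ with probability at most $2e^{-nx^2/(2m^2)}$ (Pinelis, 1994). So a batch of size $n_t\lesssim\kappa^{-2}(1+\beta_t)^2\log(2T/\xi)$ meets the tolerance $\kappa\tau_t$, except with conditional probability $\xi/T$. A union bound and conclusion (b) give the accuracy. Geometric growth of $\beta_t$ gives $\sum_{t<T}(1+\beta_t)^2\lesssim\kappa^{-1}\varepsilon^{-2}$, which gives the count. ∎

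### A.4 Proofs for Section 5

**Proof of Theorem 3.** *The instance.* Let $s_0$ be a state with $\mu(s_0)=\mu_{\min}\le1/3$. All other states are absorbing.

- At $s_1$, action 1 pays 1 and the other actions pay 0.
- At $s_2$, every action pays 1.
- At $s_0$, action 1 pays $\Delta$ and leads to $s_1$. The other actions pay 0 and lead to $s_2$.

Any further states pay 0. For $\Delta\in(0,1]$, action 1 is the unique optimal action at $s_0$, with gap $\Delta$.

By symmetry, the policy at $s_2$ stays uniform, and actions $2,\dots,A$ stay tied at $s_0$. Thus $v(s_2)=H(\beta+\log A)$, while $v(s_1)\le H\log(e^\beta+A-1)$. Hence
$$f_t:=\gamma\big(v_t(s_2)-v_t(s_1)\big)\ge\gamma H\log\frac A{1+(A-1)e^{-\beta_t}}>0.$$
Let $y_t=z_t(s_0,2)-z_t(s_0,1)$. Since $D(s_0)=\mu_{\min}$, equation (3) gives
$$y_{t+1}=y_t+\lambda_t(\tau_tf_t-\Delta-y_t),\qquad\lambda_t=\frac{A\mu_{\min}h_t}{A-1}\,\pi_t(1|s_0)\big(1-\pi_t(1|s_0)\big).$$
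Because $\pi_t(1|s_0)\le e^{-\beta_ty_t}/(A-1)$,
$$\lambda_t\le\min\Big\{\frac16,\ \frac{4\mu_{\min}h_t}Ae^{-\beta_ty_t}\Big\}.\tag{16}$$
Whenever $y_t\ge\Delta$, we have
$$y_{t+1}\ge(1-2\lambda_t)y_t\ge e^{-3\lambda_t}y_t.\tag{17}$$

Since $\tau_t\to0$, there is a $t_0\ge2$, independent of $\Delta$, with $f_t\ge\gamma B-1$ for all $t\ge t_0$. When $\Delta=0$, the recursion gives $y_{t_0}>0$. By continuity there is a $y_*\in(0,1]$ such that $y_{t_0}\ge y_*$ for all $\Delta\le y_*$.

*Part (a).* Suppose that $t\ge t_0$, $y_t\ge(B+1)\Delta$ and $y_{t+1}<y_t$. Then
$$\beta_ty_t>f_t-\beta_t\Delta\ge\gamma B-1-\frac{\beta_ty_t}{B+1},$$
which implies $\beta_ty_t\ge\gamma B-2$. Since $\gamma H+1=H$, (16) gives $\lambda_t\le30\mu_{\min}A^{-H}h_t$. By (17), whenever $t\ge t_0$ and $y_t\ge(B+1)\Delta$,
$$y_{t+1}\ge e^{-\kappa_1h_t}y_t.$$

Put $\Sigma_t=\sum_{j<t}h_j$. Given $T\ge t_0$, choose
$$\Delta=\frac{y_*e^{-\kappa_1\Sigma_T}}{2(B+1)}.$$
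Induction gives $y_T\ge2(B+1)\Delta>0$. So $\pi_T(1|s_0)\le1/2$, and the error at $s_0$ is at least $\Delta/2$.

*Part (b).* Now $\beta_{t+1}=(1+\kappa h_t)\beta_t$, so $\tau_t\to0$ forces $\Sigma_t\to\infty$. Since $h_t\le1$, we have $\beta_T\ge\beta_1(1+\kappa)^{\Sigma_T}$. With $\Delta$ as in (a), the quantity $X=(B+1)\Delta\beta_T$ therefore tends to infinity with $T$. Fix $T\ge t_0$ with $X\ge\max\{3,1/\kappa\}$.

For $t\ge T$, as long as $y_t\ge(B+1)\Delta$,
$$\beta_ty_t\ge X\big(1+\kappa(\Sigma_t-\Sigma_T)\big)\ge X+\Sigma_t-\Sigma_T.$$
By (16), the $\lambda_t$ at these times sum to at most
$$e^{-X}\sum_{t\ge T}h_te^{-(\Sigma_t-\Sigma_T)}\le2e^{-X}.$$
Induction with (17) gives $y_t\ge y_T\exp(-6e^{-X})\ge y_T/2\ge(B+1)\Delta$ for all $t\ge T$. Hence $\beta_ty_t\to\infty$, and $\pi_t(1|s_0)\to0$. ∎
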